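\documentclass[conference,a4paper,10pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\begin{document}
\title{The Exact Second Slope of the Multi-Access\\ Coded Caching Trade-off for $K-L<N\leq K$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cyclic multi-access coded caching with $K$ users, $K$ caches, access degree $L\leq K-2$ and $N$ files is studied for $K-L<N\leq K$. The optimal rate is known to be $N-KM$ up to the cache size $M_0=(N-K+L)/K$. Here it is determined exactly, over all coded placements, on an explicit interval that starts at $M_0$. The answer depends on whether $K-L$ divides $K$. If it does not, a new scheme attains the sliding-window lower bound of Namboodiri and Rajan, and the slope is $-(K-1)$. If it does, that bound is strictly loose for all $M_0<M\leq N/K$. A new lower bound and a matching scheme then show that the slope just after $M_0$ is $-K^2L/(KL+L+1)$.
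\end{abstract}

\section{Introduction}
\label{intro}
In coded caching, introduced by Maddah-Ali and Niesen \cite{MaN}, a server fills caches before the demands are known and later serves all the users with one coded broadcast. Hachem, Karamchandani and Diggavi \cite{HKD} proposed the multi-access coded caching (MACC) model, in which $K$ caches lie on a cycle and each of $K$ users reads $L$ consecutive caches. Under uncoded placement, the optimal rate was approximated within a factor of two in \cite{ReK} for $L\geq K/2$, and recently in \cite{WWCC} for general $L$. Exact results that allow arbitrary placement are scarce. Some are available for large caches \cite{SPE,KRJ}. For small caches, coded placements were given in \cite{NRc,CLK}, and \cite{NRc} determines the first segment of the trade-off when $K-L<N\leq K$. That segment ends at $M_0=(N-K+L)/K$ and meets a cut-set bound.

Namboodiri and Rajan \cite{NR} improved on the cut-set bound by combining the method of \cite{STC} with the sliding-window entropy inequality \cite{JML}. One of their inequalities is a line of slope $-(K-1)$ that starts where the first segment ends. For $(K,L,N)=(3,2,3)$ it reads $R\geq 7/3-2M$, and it completes the exact trade-off found in \cite{NR}. The line is tight whenever $L=K-1$, by memory sharing between the schemes of \cite{NRc} and \cite{SPE}. At the other extreme, for $L=1$ and $N=K$, it is attained by the scheme of G\'omez-Vilardeb\'o \cite{GV}. These two cases suggest that the line is always the second segment of the trade-off. To our knowledge, this has not been decided for $2\leq L\leq K-2$. We show that it is true exactly when $K-L$ does not divide $K$, and we find the correct line in the remaining cases.

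\subsection{Contributions}
Assume that $1\leq L\leq K-2$ and $K-L<N\leq K$. No restriction is put on placement or delivery.
\begin{itemize}
\item When $K-L$ divides $K$, we prove a new lower bound (Section \ref{main}: Theorem \ref{converse}). In this case the bound of \cite{NR} is strictly below the optimal rate at every $M\in(M_0,N/K]$ (Section \ref{main}: Lemma \ref{loose}).
\item When $K-L$ does not divide $K$, we construct a scheme that attains the bound of \cite{NR} on an interval starting at $M_0$ (Section \ref{main}: Theorem \ref{nondiv}). For $N=K$ and $L<K/2$, the interval is $[L/K,L/(K-1)]$.
\item When $K-L$ divides $K$, we construct a scheme that attains the new bound on an interval starting at $M_0$ (Section \ref{main}: Theorem \ref{div}).
\end{itemize}
The intervals are explicit, but we do not claim that they are the longest possible.

\subsection{Notations}
We write $[a:b]=\{a,a+1,\dots,b\}$, $[b]=[1:b]$ and $(x)^+=\max(x,0)$. Indices of users and caches are read modulo $K$. For an index set $I$, $Y_I$ denotes $(Y_i)_{i\in I}$.

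\section{System Model}
\label{model}
The $(K,L,N)$ MACC network has a server with independent, uniformly distributed files $W_1,\dots,W_N$ of $F$ bits each. Sizes and entropies are measured in units of $F$ bits. In the placement phase, cache $j\in[K]$ stores a function $Z_j$ of the files, of size at most $M$. We write $Z=Z_{[K]}$ and $Z_{-j}=Z_{[K]\setminus\{j\}}$. In the delivery phase, the users reveal a demand vector $\mathbf d=(d_1,\dots,d_K)\in[N]^K$, and the server broadcasts a function $X$ of the files, of size at most $R$. User $k$ must decode its file from $X$ and its $L$ caches:
\begin{equation}
\label{decode}
H(W_{d_k}\mid X,Z_{[k:k+L-1]})=0 .
\end{equation}

\begin{defn}
A pair $(M,R)$ is achievable if, for some $F$, there is a placement for which \eqref{decode} can be met for all users under every demand vector. The optimal rate $R^*(M)$ is the infimum of the rates achievable with memory $M$.
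\end{defn}

By memory sharing, $R^*$ is convex. Throughout the paper, we put
\[
c=K-L,\qquad M_0=\frac{N-c}{K},\qquad K=tc+\rho\quad\text{with } 0\leq\rho<c,
\]
and we assume that
\begin{equation}
\label{standing}
2\leq c<N\leq K .
\end{equation}
User $k$ misses the $c$ caches $[k-c:k-1]$. Equivalently, cache $j$ is missed by the $c$ users $[j+1:j+c]$. Together, these users access every cache other than $j$.

\section{Preliminaries}
\label{prelim}
We use four known results. The first is an entropy inequality.

\begin{lem}[Sliding-window inequality, Theorem 3 in \cite{JML}]
\label{sliding}
For random variables $Y_1,\dots,Y_K$ indexed cyclically, the quantity $\frac1i\sum_{j=1}^K H(Y_{[j+1:j+i]})$ is non-increasing in $i\in[K]$.
\end{lem}
By averaging, the same holds for entropies conditioned on a fixed random variable. The next two results concern MACC.

\begin{lem}[Theorem 2 in \cite{NR}]
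\label{NRbound}
With $p=\min(s+L-1,K)$,
\[
R^*(M)\geq R_{\rm NR}(M)\triangleq\max_{s\in[K],\ l\in[\lceil N/s\rceil]}\frac1l\Big\{N-\Big(1-\frac pK\Big)(N-ls)^+-(N-lK)^+-pM\Big\}.
\]
\end{lem}
The choice $s=c$, $l=1$ gives the line discussed in Section \ref{intro}:
\begin{equation}
\label{line}
R^*(M)\geq c-(K-1)(M-M_0).
\end{equation}

\begin{lem}[\cite{NRc}]
\label{first}
Under \eqref{standing}, $R^*(M)=N-KM$ for $0\leq M\leq M_0$. In particular, $R^*(M_0)=c$.
\end{lem}

Our placement uses a higher order MDS code. For a matrix $G$, let $G_{\mathcal A}$ be the span of the columns indexed by $\mathcal A$.

\begin{lem}[Generic intersection formula, Theorem 1.15 in \cite{BGM}]
\label{generic}
Let $1\leq\kappa\leq n_0$. Over every sufficiently large finite field, there is an $[n_0,\kappa]$ MDS code whose generator matrix $G$ has the following property. For all $m\leq K$ and all $\mathcal A_1,\dots,\mathcal A_m\subseteq[n_0]$ of size at most $\kappa$,
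\begin{equation}
\label{formula}
\dim\bigcap_{i=1}^m G_{\mathcal A_i}=\max\Big\{\sum_{b=1}^q\Big|\bigcap_{i\in Q_b}\mathcal A_i\Big|-(q-1)\kappa\Big\},
\end{equation}
where the maximum is over all partitions of $[m]$ into nonempty parts $Q_1,\dots,Q_q$.
\end{lem}
The formula is stated in \cite{BGM} for a generic matrix in any characteristic. It holds as soon as finitely many nonzero polynomials in the entries do not vanish, which gives the form above.

\section{Main Results and Discussions}
\label{main}
We first give a lower bound that improves on \eqref{line} when $c$ divides $K$. We then show that neither the old bound (for $c\nmid K$) nor the new one (for $c\mid K$) can be improved near $M_0$.

\begin{thm}
\label{converse}
Assume \eqref{standing} and $c\mid K$. Then, for every $M$,
\begin{equation}
\label{newbound}
R^*(M)\geq c-\lambda\,(M-M_0),\qquad\text{where}\quad \lambda=\frac{K^2L}{KL+L+1}=K-1-\frac{c-1}{KL+L+1}.
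\end{equation}
\end{thm}
The proof is in Section \ref{proofconverse}.\hfill$\blacksquare$

The smallest case shows where the divisibility is used.

\begin{exmp}
\label{example}
Let $(K,L,N)=(4,2,4)$. Then $M_0=1/2$, and \eqref{line} reads $R\geq 7/2-3M$. Put $e=H(W_3,W_4\mid Z,W_1,W_2)$. Suppose that the two users who miss cache $j$ request $W_1,W_2$, and that the other two request $W_3,W_4$. Then
\[
4\leq R+3M+H(Z_j\mid Z_{-j},W_1,W_2).
\]
Summed over $j$, the last terms contribute at most $H(Z\mid W_1,W_2)=2-e$. Hence
\begin{equation}
\label{ex1}
4R+12M\geq 14+e .
\end{equation}
Now let $X$ serve $\mathbf d=(1,2,1,2)$, and put $h=H(Z\mid X)$, so that $h\geq 4-R-e$. Users $1$ and $3$ decode the same file from disjoint sets of caches. Therefore
\[
H(W_1\mid X)\leq I(Z_1,Z_2;Z_3,Z_4\mid X)\leq 4M-h .
\]
The same bound holds for $W_2$. Thus $2-R\leq 8M-2h$, which gives
\begin{equation}
\label{ex2}
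3R+8M\geq 10-2e .
\end{equation}
Adding twice \eqref{ex1} to \eqref{ex2} yields $11R+32M\geq 38$.
\end{exmp}

The lengths of our intervals are governed by the rational number
\begin{equation}
\label{eta}
\eta=\max\Big\{\frac1c,\ \eta_0\Big\},\qquad
\eta_0=\begin{cases}\min\Big\{\dfrac{\rho}{K-t},\ \dfrac{c-\rho}{t+1}\Big\}&\text{if }\rho>0,\\[2mm] 1/t&\text{if }\rho=0.\end{cases}
\end{equation}
Note that $0<\eta\leq 1/2$.

\begin{thm}
\label{nondiv}
Assume \eqref{standing} and $c\nmid K$. Then
\[
R^*(M)=c-(K-1)(M-M_0)\qquad\text{for } M_0\leq M\leq M_0+\frac{\eta}{K}.
\]
In particular, if $N=K$ and $L<K/2$, then
\[
R^*(M)=K-\frac LK-(K-1)M\qquad\text{for } \frac LK\leq M\leq\frac{L}{K-1}.
\]
\end{thm}

\begin{thm}
\label{div}
Assume \eqref{standing} and $c\mid K$. Let
\[
\gamma=\frac{\eta\,(c-1)}{K(L+1)(N-c)},\qquad M_1=\frac{N-c+\eta}{K(1+\gamma)} .
\]
Then $M_1>M_0$, and
\[
R^*(M)=c-\frac{K^2L}{KL+L+1}\,(M-M_0)\qquad\text{for } M_0\leq M\leq M_1 .
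\]
\end{thm}
Theorems \ref{nondiv} and \ref{div} are proved in Sections \ref{placement}--\ref{finish}.\hfill$\blacksquare$

For $L=1$ and $N=K$, Theorem \ref{nondiv} recovers the optimal point $M=1/(K-1)$ of \cite{GV}. It also applies to all five networks plotted in Figures 3 and 4 of \cite{NR}. Table \ref{tab} lists these networks, followed by that of Example \ref{example}.

\begin{table}[h]
\centering
\caption{Exact values of the optimal rate}
\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c}
$(K,L,N)$ & Range of $M$ & $R^*(M)$ & Theorem\\ \hline
$(20,5,20)$ & $[1/4,\,5/19]$ & $79/4-19M$ & \ref{nondiv}\\
$(10,3,10)$ & $[3/10,\,1/3]$ & $97/10-9M$ & \ref{nondiv}\\
$(11,3,11)$ & $[3/11,\,3/10]$ & $118/11-10M$ & \ref{nondiv}\\
$(10,6,10)$ & $[3/5,\,5/8]$ & $47/5-9M$ & \ref{nondiv}\\
$(10,7,10)$ & $[7/10,\,11/15]$ & $93/10-9M$ & \ref{nondiv}\\
$(4,2,4)$ & $[1/2,\,30/49]$ & $(38-32M)/11$ & \ref{div}
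\end{tabular}
\end{table}

The next lemma explains the focus on \eqref{line}. No other inequality in Lemma \ref{NRbound} can do better than \eqref{line} and be tight between $M_0$ and $N/K$.

\begin{lem}
\label{loose}
Assume \eqref{standing}. For $s\in[c]$ and $p=s+L-1$, let $R_s(M)=s(1-p/K)+p(N/K-M)$, so that $R_c$ is the line in \eqref{line}. Then $R_{\rm NR}(M)=\max_{s\in[c]}R_s(M)$ for $M\in[M_0,N/K]$, and
\begin{equation}
\label{raise}
R^*(M)\geq R_s(M)+\frac{p\,(c-s)}{K(K-1)} .
\end{equation}
If $c\mid K$, then $R^*(M)>R_{\rm NR}(M)$ for every $M\in(M_0,N/K]$.
\end{lem}
The proof is in Appendix \ref{apploose}.\hfill$\blacksquare$

When $c\mid K$, the loss relative to \eqref{line} is caused entirely by repeated requests. If only demands that request all $N$ files had to be served, the optimal rate on $[M_0,M_0+\eta/K]$ would be the line \eqref{line}. This follows from \eqref{allfiles} and the scheme of Section \ref{schemeA}. For $N=K$, the worst-case rate on $(M_0,M_0+\eta/K]$ is therefore strictly larger than the optimal rate for distinct demands, and no converse based only on distinct demands can be tight there. The scheme of Theorem \ref{div} balances the two kinds of demands by leaving a small part of every file out of all the caches. For dedicated caches, the interplay of demand types was studied in \cite{Tia}.

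\section{Proofs of Theorems \ref{converse}, \ref{nondiv} and \ref{div}}
\label{proofs}

\subsection{Proof of Theorem \ref{converse}}
\label{proofconverse}
Consider any scheme that achieves $(M,R)$, and put
\[
e=H(W_{[N]}\mid Z,W_{[c]}) .
\]
We derive two inequalities in which $e$ has opposite signs.

\emph{Demands for all files.} This step is the case $s=c$, $l=1$ of the argument in \cite{NR}, with the term $e$ retained. It does not use $c\mid K$. Fix $j\in[K]$. Since $c<N\leq K$, there is a demand vector in which users $j+1,\dots,j+c$ request files $1,\dots,c$, in this order, and all $N$ files are requested. If $X$ is its transmission, then $(X,Z_{-j})$ determines $W_{[c]}$, and $(X,Z)$ determines $W_{[N]}$. Therefore
\[
N\leq H(X,Z_{-j})+H(Z_j\mid X,Z_{-j})\leq R+(K-1)M+H(Z_j\mid Z_{-j},W_{[c]}).
\]
By the chain rule, and because $Z$ is a function of the files,
\begin{equation}
\label{han}
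\sum_{j=1}^K H(Z_j\mid Z_{-j},W_{[c]})\leq H(Z\mid W_{[c]})=N-c-e .
\end{equation}
Summing over $j$, we obtain
\begin{equation}
\label{allfiles}
KR+K(K-1)M\geq (K-1)N+c+e .
\end{equation}

\emph{A periodic demand.} Now let $X$ serve the demand $(1,\dots,c,1,\dots,c,\dots,1,\dots,c)$, which exists because $K=tc$. Put $h=H(Z\mid X)$. Since $(X,Z)$ determines $W_{[c]}$,
\begin{equation}
\label{hlower}
N\leq H(X)+H(Z\mid X)+H(W_{[N]}\mid X,Z)\leq R+h+e .
\end{equation}
Fix $n\in[c]$. The $t$ users who request $W_n$ miss sets of caches $I_1,\dots,I_t$ that partition $[K]$. For each $b$, the file $W_n$ is a function of $X$ and the $L$ caches $Z_{[K]\setminus I_b}$. Hence
\[
H(Z\mid X,W_n)\geq\sum_{b=1}^t H(Z_{I_b}\mid Z_{[K]\setminus I_b},X,W_n)=\sum_{b=1}^t H(Z_{I_b}\mid Z_{[K]\setminus I_b},X)\geq t(h-LM).
\]
It follows that
\[
H(W_n\mid X)=h-H(Z\mid X,W_n)\leq tLM-(t-1)h .
\]
Sum this over $n\in[c]$, and use $c(t-1)=L$. The result is
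\[
c-R\leq H(W_{[c]}\mid X)\leq KLM-Lh .
\]
Together with \eqref{hlower}, this gives
\begin{equation}
\label{periodic}
(L+1)R+KLM\geq LN+c-Le .
\end{equation}

Adding $L$ times \eqref{allfiles} to \eqref{periodic} eliminates $e$:
\[
(KL+L+1)R+K^2LM\geq KLN+(L+1)c=(KL+L+1)c+K^2LM_0 .
\]
This is \eqref{newbound}.\hfill$\blacksquare$

\subsection{The placement and the common part of the delivery}
\label{placement}
We use one placement and two delivery rules. Choose positive integers $r,w$ with $r/w=\eta$ and $(L+1)\mid r$, and put $\kappa=cw-r$. Then $(c-1)w\leq\kappa<cw$. Let $\mathcal C$ be an $[Nw,\kappa]$ code given by Lemma \ref{generic}, over a field $\mathbb F$ of characteristic two. Its coordinates are grouped into $N$ \emph{blocks} of $w$ symbols, one block for each file.

\emph{Placement.} Split $W_n$ into subfiles $W_{n,1},\dots,W_{n,K}\in\mathbb F^w$. Call $x_j=(W_{1,j},\dots,W_{N,j})$ the $j$th \emph{layer}. Cache $j$ stores the syndrome of $x_j$ with respect to $\mathcal C$. Thus
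\begin{equation}
\label{memory}
M=\frac{Nw-\kappa}{Kw}=M_0+\frac{\eta}{K},
\end{equation}
and $Z_j$ determines every linear function of $x_j$ that vanishes on $\mathcal C$. Caching MDS combinations across files is an idea from \cite{TiC,NRc}. The stronger property \eqref{formula} is needed for our delivery.

Fix a demand vector, and let $D_j=\{d_{j+1},\dots,d_{j+c}\}$ be the set of files requested by the users who miss cache $j$. Call $j$ \emph{full} if $|D_j|=c$. The server will send $\kappa$ symbols for each layer, and one parity vector shared by all the full layers.

\emph{Layers that are not full.} The server sends $\kappa$ coordinates of $x_j$ that include all the blocks in $D_j$. A user who misses cache $j$ reads its subfile directly. Every other user recovers $x_j$ from these coordinates and the syndrome, because $\mathcal C$ is MDS. If no layer is full, delivery is complete at rate $\kappa/w=c-\eta$. From now on, assume that some layer is full.

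\emph{Full layers.} For full $j$, let $\pi_j$ be the projection onto the blocks in $D_j$. The code $\pi_j\mathcal C$ is a $[cw,\kappa]$ MDS code. Let $\Phi_j$ be an $r\times cw$ parity-check matrix for it, and put
\[
\varphi_j=\Phi_j\pi_jx_j\in\mathbb F^r .
\]
This vector can be computed from $Z_j$. Any $r$ columns of $\Phi_j$ are independent, and $r\leq w$. So for each $n\in D_j$ there is a $cw\times r$ matrix $V_{j,n}$, zero outside block $n$, such that $\Phi_jV_{j,n}=I_r$.

Let $j_1<\dots<j_m$ be the full indices in $[K]$, and put $j_{m+1}=j_1+K$. Each delivery rule chooses injective linear maps $\Theta_j$ from $\mathbb F^r$ to a common space. It defines the partial sums
\[
\sigma_i=\sum_{a=1}^i\Theta_{j_a}\varphi_{j_a},\qquad i\in[m],
\]
and transmits the parity $P=\sigma_m$. With the \emph{gap} from $j_i$ to $j_{i+1}$ we associate a set of users and a set of files,
\[
B_i=[j_i+1:j_{i+1}],\qquad S_i=\{d_v:\ j_{i+1}<v\leq j_i+c\}.
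\]
The sets $B_i$ partition the users. The set $S_i$, which may be empty, consists of the requests of the users who miss all the caches $[j_i:j_{i+1}]$. Clearly $|S_i|\leq c-1$ and $S_i\subseteq D_{j_i}\cap D_{j_{i+1}}$. Gap indices are read modulo $m$, so $\sigma_0$ means $\sigma_m$.

\begin{lem}
\label{gaps}
(i) If $k\in B_i$, then $d_k\notin S_i$ and $d_{k+c}\notin S_i$.

(ii) If $n\notin S_i\cup S_{i'}$, then every user who requests $W_n$ can compute $\sigma_{i'}-\sigma_i$ from $P$ and its caches.
\end{lem}
\begin{proof}
(i) Let $j_{i+1}<v\leq j_i+c$. Then $k$ and $v$ are different members of $[j_i+1:j_i+c]$, and $k+c$ and $v$ are different members of $[j_{i+1}+1:j_{i+1}+c]$. In each of these two sets of users the requests are distinct.

(ii) Let $i<i'$. Split the full indices into the group $\{j_{i+1},\dots,j_{i'}\}$ and its complement. The caches missed by the user form an arc of the cycle. If this arc met both groups, it would contain $[j_i:j_{i+1}]$ or $[j_{i'}:j_{i'+1}]$, and then $n\in S_i\cup S_{i'}$. So the user accesses all the caches of one group. The sums of $\Theta_j\varphi_j$ over the two groups are $\sigma_{i'}-\sigma_i$ and $P-(\sigma_{i'}-\sigma_i)$.
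\end{proof}

\subsection{Delivery when $c\nmid K$ or more than $c$ files are requested}
\label{schemeA}
The hypothesis of this subsection is used only through the following lemma.

\begin{lem}
\label{count}
Suppose that $c\nmid K$, or that more than $c$ distinct files are requested. Then every partition of $[m]$ into nonempty parts $Q_1,\dots,Q_q$ satisfies
\[
U\triangleq\sum_{b=1}^q\Big(c-\Big|\bigcap_{i\in Q_b}S_i\Big|\Big)\geq c+(q-1)\eta .
\]
\end{lem}
The proof is in Appendix \ref{appcount}.\hfill$\blacksquare$

Let $\mathcal A_i$ be the set of coordinates in the blocks $S_i$, so that $|\mathcal A_i|\leq\kappa$. For any partition, the expression in \eqref{formula} equals
\[
w(qc-U)-(q-1)w(c-\eta)=w\big(c+(q-1)\eta-U\big)\leq0 .
\]
Hence $\bigcap_iG_{\mathcal A_i}=\{0\}$. Taking annihilators gives
\begin{equation}
\label{span}
\mathcal C=\mathcal C_1+\dots+\mathcal C_m ,
\end{equation}
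where $\mathcal C_i$ is the subcode of words that vanish on the blocks in $S_i$.

\emph{Transmission.} Take $\Theta_j=I_r$, so that $P$ has $r$ symbols. Consider a full layer $j=j_a$, and put $V^+=V_{j,d_{j+1}}$ and $V^-=V_{j,d_{j+c}}$. Since $j+1\in B_a$ and $j\in B_{a-1}$, Lemma \ref{gaps}(i) shows that $V^+$ vanishes on the blocks in $S_a$, and $V^-$ on the blocks in $S_{a-1}$.

We have $\Phi_j(V^--V^+)=0$, so the columns of $V^--V^+$ lie in $\pi_j\mathcal C$. By \eqref{span}, we can write
\[
V^--V^+=\sum_{i=1}^m\pi_jT_i ,
\]
where $T_i$ is an $Nw\times r$ matrix with columns in $\mathcal C_i$. Define
\[
E_i=\pi_jT_i+\mathbf 1_{\{i=a\}}V^+-\mathbf 1_{\{i=a-1\}}V^-,\qquad y_j=\pi_jx_j-\sum_{i=1}^mE_i\sigma_i .
\]
Then $\sum_iE_i=0$, and $E_i$ vanishes on the blocks in $S_i\cap D_j$. Moreover,
\[
\Phi_jy_j=\varphi_j-\sigma_a+\sigma_{a-1},
\]
which equals $0$ if $a\geq2$ and $P$ if $a=1$. Every user therefore knows the syndrome of $y_j$. The server sends any $\kappa$ coordinates of $y_j$, and every user recovers all of $y_j$.

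\emph{Decoding.} Consider a user who requests $W_n$. By Lemma \ref{gaps}(ii), it can compute every combination
\begin{equation}
\label{known}
\sum_{i=1}^m\Omega_i\sigma_i\qquad\text{with}\quad\sum_{i=1}^m\Omega_i=0\quad\text{and}\quad\Omega_i=0\ \text{ whenever } n\in S_i .
\end{equation}
If $n\in D_j$, then block $n$ of $\sum_iE_i\sigma_i$ has the form \eqref{known}. Adding it to block $n$ of $y_j$ gives $W_{n,j}$.

If $n\notin D_j$, then the user accesses cache $j$. As $\pi_j$ is injective on $\mathcal C$, there is a linear map $\Gamma$ such that $\Gamma\pi_j$ is the identity on $\mathcal C$. Write
\[
x_j=(x_j-\Gamma\pi_jx_j)+\Gamma y_j+\sum_{i=1}^m\Gamma E_i\sigma_i .
\]
The first term is a linear function of $x_j$ that vanishes on $\mathcal C$, so it is determined by $Z_j$. The second term is known. If $n\in S_i$, then $i\notin\{a-1,a\}$, because $S_{a-1}\cup S_a\subseteq D_j$. For such $i$ we have $\Gamma E_i=T_i$, which vanishes on block $n$. Block $n$ of the third term thus has the form \eqref{known}, and the user again obtains $W_{n,j}$.

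The rate of this rule is
\begin{equation}
\label{RA}
R_A=\frac{K\kappa+r}{Kw}=c-\eta+\frac{\eta}{K}.
\end{equation}

\subsection{Delivery when $c\mid K$ and at most $c$ files are requested}
\label{schemeB}
Since some layer is full, the set $D$ of requested files has exactly $c$ elements, and $D_j=D$ for every full $j$. We now use a longer parity. It has $K$ positions, each holding $r/(L+1)$ symbols, and the positions are grouped into the intervals $[1:c],[c+1:2c],\dots,[K-c+1:K]$. For $j\in[K]$, the map $\Theta_j$ cuts its input into $L+1$ pieces. It writes them in position $j$ and in the $L$ positions outside the interval that contains $j$. The other $c-1$ positions are set to zero.

We claim that $(\varphi_{j_1},\dots,\varphi_{j_m})$ is a linear function of $P$ and the differences
\begin{equation}
\label{diffs}
\sigma_{i'}-\sigma_i\qquad\text{with } n\notin S_i\cup S_{i'}\ \text{ for some } n\in D .
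\end{equation}
It suffices to show that if all of these vanish, then every $\varphi_j$ vanishes. Put $\varphi_k=0$ when $k$ is not full, and define $i(k)$ by $k\in B_{i(k)}$. Since $P=0$,
\[
v_k\triangleq\Theta_k\varphi_k=\sigma_{i(k+1)}-\sigma_{i(k)}\qquad\text{for every }k .
\]
By Lemma \ref{gaps}(i), $d_{k+c}$ lies in neither $S_{i(k)}$ nor $S_{i(k+c)}$. Hence $\sigma_{i(k+c)}=\sigma_{i(k)}$ for every $k$. This gives $v_{k+c}=v_k$ and $v_1+\dots+v_c=0$. The first relation puts $v_k$ in the image of $\Theta_{k'}$ for every $k'\equiv k\pmod c$. There is one such $k'$ in each interval, so $v_k$ is supported on the positions congruent to $k$ modulo $c$. Thus $v_1,\dots,v_c$ have disjoint supports, and the second relation forces them all to vanish. The maps $\Theta_k$ are injective, so the claim follows.

By the claim and Lemma \ref{gaps}(ii), for each full $j$ we can write $\varphi_j=\sum_{n\in D}\psi_{j,n}$, where $\psi_{j,n}$ is known to every user who requests $W_n$. The vector
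\[
y_j=\pi_jx_j-\sum_{n\in D}V_{j,n}\psi_{j,n}
\]
satisfies $\Phi_jy_j=0$, so the server conveys it by sending $\kappa$ coordinates. A user who requests $W_n$ obtains $W_{n,j}$ as block $n$ of $y_j+V_{j,n}\psi_{j,n}$. The rate of this rule is
\begin{equation}
\label{RB}
R_B=\frac{K\kappa+Kr/(L+1)}{Kw}=c-\eta+\frac{\eta}{L+1}.
\end{equation}

\subsection{Proofs of Theorems \ref{nondiv} and \ref{div}}
\label{finish}
Suppose that $c\nmid K$. Then every demand is served at rate at most $R_A$. By \eqref{memory} and \eqref{RA}, the achieved pair $(M_0+\eta/K,R_A)$ lies on the line \eqref{line}. So does the pair $(M_0,c)$ of Lemma \ref{first}, and memory sharing attains the line between them. If $L<K/2$, then $t=1$ and $\rho=L$. In that case $1/c\leq L/(K-1)\leq1/2\leq(c-L)/2$, so $\eta=L/(K-1)$. For $N=K$ this gives $M_0+\eta/K=L/(K-1)$. Theorem \ref{nondiv} follows.\hfill$\blacksquare$

Suppose that $c\mid K$. Apply the placement to a fraction $1/(1+\gamma)$ of every file, and leave the rest uncached. By \eqref{memory}, the memory is $M_1$. The uncached parts of the requested files are sent directly. If more than $c$ files are requested, the rate is at most $(\gamma N+R_A)/(1+\gamma)$. Otherwise it is at most $(\gamma c+R_B)/(1+\gamma)$. These two values are equal, because
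\[
R_B-R_A=\frac{\eta\,(c-1)}{K(L+1)}=\gamma(N-c).
\]
Call the common value $R'$. Then
\[
c-R'=\frac{\eta L}{(L+1)(1+\gamma)},\qquad M_1-M_0=\frac{\eta-\gamma(N-c)}{K(1+\gamma)}=\frac{\eta\,(KL+L+1)}{K^2(L+1)(1+\gamma)}>0 .
\]
The ratio of these quantities is $\lambda$. Thus $(M_1,R')$ and $(M_0,c)$ both meet \eqref{newbound} with equality, and memory sharing gives Theorem \ref{div}.\hfill$\blacksquare$

\section{Conclusion}
For $2\leq K-L<N\leq K$, we determined the optimal MACC rate on an interval that follows the first corner of the trade-off. On this interval, the sliding-window bound of \cite{NR} cannot be improved unless $K-L$ divides $K$, and in that case Theorem \ref{converse} is the best possible improvement. The position of the next corner, and the trade-off from there up to $M=N/K$, are not determined here.

\appendices
\section{Proof of Lemma \ref{loose}}
\label{apploose}
Let $M\in[M_0,N/K]$. Since $N\leq K$, the term $(N-lK)^+$ in Lemma \ref{NRbound} vanishes. If $s>c$, then $p=K$, and the expression being maximized is $(N-KM)/l\leq c-K(M-M_0)\leq R_c(M)$. If $s\leq c$, then $(N-ls)^+\geq N-ls$ shows that the expression is at most
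\[
s\Big(1-\frac pK\Big)+\frac pl\Big(\frac NK-M\Big)\leq R_s(M),
\]
and it equals $R_s(M)$ when $l=1$. This proves the formula for $R_{\rm NR}$.

For \eqref{raise} we condition on the decoded files in two stages, in the spirit of \cite{WBW}. Fix $s\in[c]$ and a scheme that achieves $(M,R)$. Put
\[
g(i)=\frac1K\sum_{j=1}^KH(Z_{[j+1:j+i]}\mid W_{[s]}),\qquad \delta=\frac1K\sum_{j=1}^KH(Z_j\mid Z_{-j},W_{[c]}).
\]
By \eqref{han}, $\delta\leq(N-c)/K$. For each $j$, take the demand used in the first step of Section \ref{proofconverse}. Its transmission, together with $Z_{[j+1:j+p]}$, determines $W_{[s]}$. Hence
\[
N\leq R+pM+H(Z_{-j}\mid Z_{[j+1:j+p]},W_{[s]})+H(Z_j\mid Z_{-j},W_{[c]}).
\]
Averaging over $j$ gives $N\leq R+pM+g(K-1)-g(p)+\delta$. Lemma \ref{sliding} gives $g(p)\geq\frac{p}{K-1}g(K-1)$. Also $g(K)\leq N-s$ and $g(K)-g(K-1)\geq\delta$, so $g(K-1)\leq N-s-\delta$. Therefore
\[
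g(K-1)-g(p)+\delta\leq\Big(1-\frac p{K-1}\Big)(N-s)+\frac{p\,\delta}{K-1}\leq\Big(1-\frac pK\Big)(N-s)-\frac{p\,(c-s)}{K(K-1)},
\]
which proves \eqref{raise}.

Finally, let $c\mid K$ and $M\in(M_0,N/K]$. Then $R^*(M)>R_s(M)$ for $s<c$ by \eqref{raise}. Also $R^*(M)>R_c(M)$ by Theorem \ref{converse}, since $\lambda<K-1$.\hfill$\blacksquare$

\section{Proof of Lemma \ref{count}}
\label{appcount}
For a part $Q$ of the partition, write
\[
A=\bigcap_{i\in Q}S_i,\qquad u=c-|A|,\qquad B=\bigcup_{i\in Q}B_i,\qquad \ell=|B| .
\]
We have $u\geq1$. Over all the parts, the values $u$ add up to $U$ and the values $\ell$ add up to $K$. If $A\neq\emptyset$, let $\nu$ be the smallest number of times that a file of $A$ is requested. We first show that
\begin{equation}
\label{two}
\ell\leq K-\nu(c-u)\qquad\text{and}\qquad \ell\leq\nu u .
\end{equation}
By Lemma \ref{gaps}(i), no user in $B$ requests a file of $A$. This gives the first inequality.

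For the second, take a file of $A$ that is requested by exactly $\nu$ users. For each $i\in Q$, one of these users misses all the caches $[j_i:j_{i+1}]$; assign the gap $i$ to such a user. Consider the gaps assigned to one user $v$, and shift their indices by multiples of $K$ so that $v-c\leq j_i<j_{i+1}<v$. Let $j$ be the smallest of their left ends $j_i$. The sets $B_i$ of these gaps all lie in $[j+1:v-1]\subseteq[j+1:j+c]$. Since $j$ is full and $A\subseteq D_j$, exactly $u$ users in $[j+1:j+c]$ request files outside $A$. So the gaps assigned to $v$ contribute at most $u$ to $\ell$. This proves \eqref{two}.

Next we show that
\begin{equation}
\label{eta0}
U\geq c+(q-1)\eta_0 .
\end{equation}

\emph{Case $\rho>0$.} The definition \eqref{eta} gives $t(c-\eta_0)\leq K(1-\eta_0)$ and $(t+1)(c-\eta_0)\geq K$. We claim that every part satisfies
\begin{equation}
\label{part}
\ell\,(c-\eta_0)\leq K(u-\eta_0).
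\end{equation}
If $A=\emptyset$, this holds because $u=c$ and $\ell\leq K$. If $\nu\leq t$, the second inequality in \eqref{two} gives
\[
\ell(c-\eta_0)\leq ut(c-\eta_0)\leq uK(1-\eta_0)\leq K(u-\eta_0).
\]
If $\nu\geq t+1$, the first inequality in \eqref{two} gives
\[
\ell(c-\eta_0)\leq K(c-\eta_0)-K(c-u)=K(u-\eta_0).
\]
Summing \eqref{part} over the parts yields $c-\eta_0\leq U-q\eta_0$, which is \eqref{eta0}.

\emph{Case $\rho=0$.} Here $K=tc$, and more than $c$ files are requested. Every part satisfies $\ell\leq tu$. This is clear if $A=\emptyset$. It follows from the second inequality in \eqref{two} if $\nu<t$, and from the first if $\nu\geq t$.

Suppose that $\ell=tu$ for some part. We claim that every user outside $B$ requests a file that is requested exactly $t$ times. If $A=\emptyset$, then $\ell=K$ and there is no such user. Otherwise $\nu\geq t$ by \eqref{two}. There are then at least $t|A|$ requests for files of $A$, and all of them come from the $K-\ell=t|A|$ users outside $B$. This proves the claim.

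The sets $B$ of different parts are disjoint. If two parts had $\ell=tu$, every requested file would therefore be requested exactly $t$ times, and only $c$ files would be requested. So at least $q-1$ parts have $\ell\leq tu-1$. Summing over the parts gives $tc\leq tU-(q-1)$, which is \eqref{eta0}.

It remains to prove \eqref{eta0} with $1/c$ in place of $\eta_0$. For $q=1$ the two statements coincide. For $q\geq2$, \eqref{eta0} gives $U>c$, and hence $U\geq c+1$. Since $q\leq U$,
\[
U-\frac{q-1}{c}\geq U-\frac{U-1}{c}\geq c .
\]
As $\eta=\max\{1/c,\eta_0\}$, the lemma follows.\hfill$\blacksquare$

\end{document}
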